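\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\wh}{\widehat}

\title{Universal Multiclass Rates Without Games or Ordinals:\\ A Short Proof of the Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the trichotomy of universal learning rates for classification with finitely many labels (Kalavasis, Velegkas and Karbasi, NeurIPS '22). The theorem says that the optimal rate in the realizable case is exponential, linear or arbitrarily slow, and that infinite Littlestone and Natarajan-Littlestone trees decide which case occurs.
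First, we obtain the exponential and the linear upper bound from a single argument. It yields deterministic, universally measurable learners, and it uses no infinite games, ordinals, online learning, batch-size estimation or majority votes.
Second, we obtain the linear and the arbitrarily slow lower bound from a single run of the usual random-branch argument.
Beyond elementary probability, we quote only the textbook closure and measurability properties of analytic sets.
\end{abstract}

\section{Introduction}

A basic question about a classification task is how fast the error can decrease as examples accumulate. The PAC model answers it for a worst-case distribution, which may change with the sample size. In the \emph{universal} model of Bousquet, Hanneke, Moran, van Handel and Yehudayoff~\cite{BHM21}, the distribution stays fixed and the constants in the rate may depend on it.

\paragraph{Universal Learning Rates}
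For two labels, \cite{BHM21} proved that only three optimal rates occur: exponential, linear and arbitrarily slow. Kalavasis, Velegkas and Karbasi~\cite{KVK22} extended this to any finite number of labels, and characterized the three cases by two kinds of infinite trees. Their theorem is the subject of this paper.

\paragraph{Towards a Simpler Proof}
Most of the work lies in the two upper bounds. For each of them, the known proofs set up a Gale-Stewart game, find a measurable winning strategy, convert it into an online procedure, and convert that procedure into a statistical learner. Two features of this route suggest that a shorter one exists.

\begin{observation}\label{obs:stat}
The online procedure becomes correct at a random time for which no tail bound is available. This is why one splits the data into batches, estimates a good batch size and takes a vote. Can we work instead with events whose probability decays exponentially on its own?
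\end{observation}

\begin{observation}\label{obs:meas}
Ordinal game values and the Kunen-Martin theorem are needed to make the winning strategy measurable. Can we build the learner by operations that preserve measurability from the start?
\end{observation}

We answer both questions positively. The resulting proof is simpler already for two labels.

\subsection{The Multiclass Learning Problem}

We use the setting of \cite{KVK22}. The labels are $[k]=\{0,1,\dots,k\}$ with $k\ge1$, the domain $\calX$ is a Polish space, and $\calZ=\calX\times[k]$. As in \cite{BHM21,KVK22}, every concept class $\calH\subseteq[k]^\calX$ is assumed to be measurable. This means that $\calH=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\calX\to[k]$.

For a distribution $P$ on $\calZ$, write $\er(f)=P\{(x,y):f(x)\ne y\}$, and call $P$ \textbf{realizable} if $\inf_{h\in\calH}\er(h)=0$. A \textbf{learner} is a sequence of universally measurable maps $\calZ^n\times\calX\to[k]$, $n\ge1$. We write $\wh h_n$ for its classifier on a training set drawn from $P^n$. Thus $\E[\er(\wh h_n)]$ is its probability of a mistake on an independent test example. A \textbf{sample} is an element of the Polish space $\calZ^*=\bigsqcup_{n\ge0}\calZ^n$, and $ST$ is the concatenation of the samples $S$ and $T$.

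\subsection{Universal Multiclass Learning: Our Results}

\begin{definition}[Rates \cite{BHM21}]
Let $R(n)\to0$. The class $\calH$ is \textbf{learnable at rate $R$} if there is a learner such that every realizable $P$ has constants $C,c>0$ with $\E[\er(\wh h_n)]\le CR(cn)$ for all $n$. It is \textbf{not learnable faster than $R$} if every learner has a realizable $P$ and constants $C,c>0$ with $\E[\er(\wh h_n)]\ge CR(cn)$ for infinitely many $n$. When both hold, $R$ is the \textbf{optimal rate}. When the second holds for every $R(n)\to0$, the class \textbf{requires arbitrarily slow rates}.
\end{definition}

It is convenient to describe both trees of \cite{KVK22} by one definition.

\begin{definition}[Cubes and Trees]
A \textbf{$d$-cube} is a tuple $q=(x_i,s_i^{(0)},s_i^{(1)})_{i=1}^d\in(\calX\times[k]\times[k])^d$ with $s_i^{(0)}\ne s_i^{(1)}$ for all $i$. Its \textbf{corners} are the samples $q[a]=(x_i,s_i^{(a_i)})_{i=1}^d$, where $a\in\{0,1\}^d$.

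Let $\bd=(d_1,d_2,\dots)$ be a sequence of positive integers. A \textbf{$\bd$-tree} of depth $L\le\infty$ assigns a $d_\ell$-cube $q_u$ to every $u\in\prod_{i<\ell}\{0,1\}^{d_i}$, for every integer $1\le\ell\le L$. A finite path $b\in\prod_{i\le\ell}\{0,1\}^{d_i}$, where $0\le \ell\le L$, \textbf{spells} the sample
\[
q_{b_{<1}}[b_1]\;q_{b_{<2}}[b_2]\cdots q_{b_{<\ell}}[b_\ell],\qquad\text{where } b_{<i}=(b_1,\dots,b_{i-1}).
\]
It is a \textbf{tree of $\calH$} if each sample that it spells is consistent with some $h\in\calH$.
\end{definition}

The choice $\bd=(1,1,1,\dots)$ gives the \textbf{multiclass Littlestone trees}, and $\bd=(1,2,3,\dots)$ gives the \textbf{Natarajan-Littlestone (NL) trees}. We can now state the theorem that we reprove.

\begin{theorem}[{\cite[Theorem 2]{KVK22}}]\label{thm:main}
Let $\calH\subseteq[k]^\calX$ satisfy $|\calH|>k+2$.
\begin{itemize}
\item If $\calH$ has no infinite multiclass Littlestone tree, its optimal rate is $e^{-n}$.
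\item If $\calH$ has an infinite multiclass Littlestone tree and no infinite NL tree, its optimal rate is $1/n$.
\item If $\calH$ has an infinite NL tree, it requires arbitrarily slow rates.
\end{itemize}
\end{theorem}

The three hypotheses cover all cases and the three conclusions exclude one another. So exactly one conclusion holds, which is \cite[Theorem 1]{KVK22}. Both upper bounds are special cases of the next result, whose proof is our main contribution.

\begin{theorem}[Upper Bound]\label{thm:upper}
If $\calH$ has no infinite $\bd$-tree, then there is a learner such that every realizable $P$ has an index $\ell\ge1$ and constants $C,c>0$ with
\begin{equation}\label{eq:goal}
\E[\er(\wh h_n)]\le\frac{2k(k+1)(d_\ell-1)}{n}+Ce^{-cn}\qquad\text{for all }n\ge1.
\end{equation}
\end{theorem}

For Littlestone trees $d_\ell=1$, so the first term vanishes. For NL trees the bound is $O(1/n)$.

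\subsection{Preliminaries and Related Work}

\subsubsection{Preliminaries}

\paragraph{Analytic Sets}
A subset of a Polish space is \textbf{analytic} if it is the image of a (possibly empty) complete separable metric space under a continuous map. We use the following standard facts.

\begin{fact}[{\cite[13.7, 14.4, 21.10]{Kec95}}]\label{fact}
Borel sets are analytic. Analytic sets are closed under countable unions, countable intersections, and images and preimages by Borel maps between Polish spaces. They are universally measurable.
\end{fact}

\paragraph{Natarajan Dimension}
The \textbf{dimension}~\cite{Nat89} of a nonempty set $V\subseteq[k]^m$ is the largest $r$ such that the projection of $V$ to some $r$ coordinates contains a product of $r$ two-element sets. Two words in $[k]^m$ are \textbf{neighbors} if they differ in exactly one coordinate.

\subsubsection{Related Work}

The closest works are \cite{BHM21}, \cite{KVK22}, and the extension to countably many labels by Hanneke, Moran and Zhang~\cite{HMZ23}. The last of these left a logarithmic gap in the linear case, which Pabbaraju~\cite{Pab26} closed by combining a sharp PAC bound with their reduction. For two labels, \cite{BHM23} studied trees with a constant number of points per node and proved bounds of the form \eqref{eq:goal}. Their upper bound for VCL dimension $d$ follows from Theorem~\ref{thm:upper} with $k=1$ and $d_\ell\equiv d+1$, which gives $4d/n+Ce^{-cn}$. To our knowledge, all earlier proofs of these upper bounds rest on measurable winning strategies in Gale-Stewart games, as developed in \cite[Appendix B]{BHM21}. The same tool underlies recent work on agnostic rates~\cite{HM26} and on metric losses~\cite{CHK26}.

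Several of our ingredients are borrowed. Lemmas~\ref{lem:degree} and~\ref{lem:base} are a version of the \textbf{one-inclusion} method of Haussler, Littlestone and Warmuth~\cite{HLW94}, extended to many labels in \cite{RBR09}. Applying it to a data-dependent partial concept class is an idea of \cite{BHM21,KVK22}; see also \cite{AHHM21}. Our operator $D_1$ is the recursion behind the Littlestone dimension~\cite{Lit88} and its ordinal version~\cite{BHM21}.

The \textbf{large sets} in Lemma~\ref{lem:tree} follow a pattern familiar from the perfect set theorem~\cite{Kec95} and from proofs of the $G_0$ dichotomy~\cite{Mil12}. In particular, Bernshteyn's proof of that dichotomy~\cite{Ber} uses a $\sigma$-ideal of small sets in place of ordinals. The passage to a limit of witnesses in Lemma~\ref{lem:tree} is also the mechanism behind the Kunen-Martin theorem.

The \textbf{lower bounds} use the arguments of \cite{BHM21,KVK22}, whose combination of a random target with Fatou's lemma goes back to Antos and Lugosi~\cite{AL98}. There we only merge two proofs and choose the parameters explicitly.

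\subsection{Summary of Technical Contributions}

The new idea is to study all the ways of describing ``the distributions that remain to be handled'' at once. We call these descriptions \emph{residues}. The steps of \cite{KVK22}, most of which are carried out once for each of the two rates, are replaced as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.46\textwidth}p{0.46\textwidth}}
\hline
In \cite{KVK22} & Here, once for both rates\\
\hline
Games, determinacy, ordinal values, and the measurable-strategy theorem quoted from \cite{BHM21} & A nested sequence of sets with diameters tending to zero (Lemma~\ref{lem:tree})\\
Online and pattern-avoidance procedures, their convergence, batch-size estimation, and voting & A switching rule and a one-line tail bound (Lemmas~\ref{lem:refute} and~\ref{lem:closure})\\
The one-inclusion bound, quoted & A one-inclusion bound, proved (Lemmas~\ref{lem:degree} and~\ref{lem:base})\\
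\hline
\end{tabular}
\end{center}

We prove that the learner exists by contraposition. The adversarial online theorem that \cite{KVK22} obtain along the way is neither used nor reproved, and the same goes for their separate results on partial concept classes.

\subsection{Future Directions}

In the proof of Theorem~\ref{thm:upper}, only Lemmas~\ref{lem:degree} and~\ref{lem:base} need the label set to be finite. It is natural to try the same argument for countably many labels, with pseudo-cubes in place of cubes and with the bound of \cite{Pab26}. The agnostic setting of \cite{HM26} seems to need another idea, because one inconsistent subsample no longer rules out a class.

\section{Technical Overview \& Proof Sketches}

We describe a possibly partial concept class by the set $A$ of samples that it allows. Such a set is closed under deleting examples. Hence a sample from $P$ either lies in $A$ almost surely at every length, in which case we say that $A$ \emph{carries} $P$, or it lies in $A$ with exponentially small probability. This addresses Observation~\ref{obs:stat}.

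Call $A$ a \emph{residue} if some learner achieves \eqref{eq:goal} on all realizable distributions, except possibly those carried by $A$. The samples consistent with $\calH$ trivially form a residue, and our goal is to show that the empty set is one. There are two ways to shrink residues.
\begin{itemize}
\item \textbf{Derivatives.} We may keep only those samples after which $A$ still allows all corners of some $d_\ell$-cube. After any other sample, what is left of $A$ has dimension less than $d_\ell$, and the one-inclusion predictor learns it.
\item \textbf{Countable intersections.} Given residues $A_1,A_2,\dots$, we run the learner of the first $A_j$ that does not contain the training set.
\end{itemize}
Both constructions preserve measurability, which addresses Observation~\ref{obs:meas}.

Now suppose that no residue is empty, and assume for a moment that $\calX$ is countable. Then there are countably many samples, so the intersection of all residues equals the intersection of countably many of them. It is therefore a smallest residue, and it equals each of its derivatives. Starting from the empty sample, we can attach cubes forever and obtain an infinite $\bd$-tree. For a general Polish domain we use separability in place of countability: at step $\ell$ we fix the first $\ell$ levels only approximately, and at the end we pass to the limit.

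\begin{example}[Thresholds on $\nats$]
Let $\calH=\{x\mapsto\mathbf 1\{x\ge t\}:t\in\nats\}$ and $\bd=(1,1,\dots)$. A sample survives $j$ derivatives exactly when the concepts consistent with it have a Littlestone tree of depth $j$. One label $1$ leaves only finitely many concepts. So the intersection of these residues consists of the samples with no label $1$. One more derivative gives the empty set, and hence an exponential rate.
\end{example}

\section{Universal Multiclass Learning: The Proof of Theorem~\ref{thm:main}}

This section is organized in three parts.
\begin{itemize}
\item Sections~\ref{sec:classes}--\ref{sec:tree} prove Theorem~\ref{thm:upper}.
\item Section~\ref{sec:lower} gives the lower bounds.
\item Section~\ref{sec:end} combines them.
\end{itemize}
The proofs of two classical statements, Lemma~\ref{lem:degree} and Proposition~\ref{prop:exp}, are in Appendix~\ref{app}.

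\subsection{Sample Classes and Their Derivatives}\label{sec:classes}

\begin{definition}[Sample Class]
A \textbf{sample class} is an analytic set $A\subseteq\calZ^*$ that is closed under deleting and reordering examples. We abbreviate $P^n(A\cap\calZ^n)$ to $P^n(A)$, and say that $A$ \textbf{carries} $P$ if $P^n(A)=1$ for all $n\ge1$. For $d\ge1$, the \textbf{$d$-derivative} of $A$ is
\[
D_dA=\{S\in\calZ^*:\text{there is a $d$-cube $q$ with } S\,q[a]\in A\text{ for all }a\in\{0,1\}^d\}.
\]
\end{definition}

By Fact~\ref{fact}, a countable intersection of sample classes is a sample class. So is $D_dA$: it inherits closure under deleting and reordering, and it is the projection of an intersection of $2^d$ continuous preimages of $A$.

Let $A_\calH$ be the set of samples consistent with some $h\in\calH$. It is a sample class, being the projection of a Borel subset of $\Theta\times\calZ^*$. It carries every realizable $P$, since $P^n(A_\calH)\ge1-n\,\er(h)$ for every $h\in\calH$.

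\begin{lemma}\label{lem:refute}
If a sample class $A$ does not carry $P$, then there are $C,c>0$ with $P^n(A)\le Ce^{-cn}$ for all $n$.
\end{lemma}

\begin{proof}
Choose $m\ge1$ with $P^m(A)<1$. If a sample lies in $A$, then so does each of its blocks of length $m$. Disjoint blocks are independent, so $P^n(A)\le P^m(A)^{\lfloor n/m\rfloor}$ for $n\ge m$.
\end{proof}

\subsection{Learning Outside the Derivative}

\begin{lemma}\label{lem:degree}
If a nonempty set $V\subseteq[k]^m$ has dimension at most $r$, then some word of $V$ has at most $k(k+1)r$ neighbors in $V$.
\end{lemma}

The proof is in Appendix~\ref{app:degree}. The next learner repeatedly removes all labelings that have few neighbors, and it predicts the label that survives longest.

\begin{lemma}\label{lem:base}
For every sample class $A$ and every $d\ge1$ there is a learner such that, whenever $A$ carries $P$,
\[
\E[\er(\wh h_n)]\le\frac{2k(k+1)(d-1)}{n}+P^{\lceil n/2\rceil}(D_dA)\qquad\text{for all }n\ge1.
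\]
\end{lemma}

\begin{proof}
Put $\Delta=k(k+1)(d-1)$ and $m=\lfloor n/2\rfloor+1$. Call two samples in $\calZ^m$ neighbors if they have the same sequence of points and differ in exactly one label. Given a sample $S$, let
\[
B_1=\{U\in\calZ^m:SU\in A\},\qquad
B_{t+1}=\{U\in B_t:U\text{ has more than $\Delta$ neighbors in }B_t\},
\]
and let $\rho_S(U)\in\{0,1,\dots,\infty\}$ be the number of indices $t$ with $U\in B_t$. The learner splits its training set as $ST$ with $|S|=\lceil n/2\rceil$ and $|T|=m-1$. At a point $x$ it predicts the least label $y$ that maximizes $\rho_S(T(x,y))$.

The value $\rho_S(U)$ is determined by which of the $(k+1)^m$ relabelings $U'$ of $U$ satisfy $SU'\in A$. So $\rho$ and the learner are universally measurable. Moreover, $\rho_S(U)$ does not change when $U$ is reordered.

Call a position $i$ of $U$ \emph{bad} if changing the $i$-th label can produce a neighbor $U'$ with $\rho_S(U')\ge\rho_S(U)$. Suppose that $S\notin D_dA$ and $SU\in A$. Since $A$ is closed under deleting examples, the relabelings of $U$ that lie in $B_1$ form a subset of $[k]^m$ of dimension at most $d-1$. By Lemma~\ref{lem:degree}, every round removes at least one of them until none is left. Thus $U\in B_t\setminus B_{t+1}$ for some $t\ge1$. So $U$ has at most $\Delta$ neighbors in $B_t$, and hence at most $\Delta$ bad positions.

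Finally, let $ST$ be the random training set, let $(X,Y)$ be the test example, and put $U=T(X,Y)$. Consider the events
\[
M_i=\{S\notin D_dA,\ SU\in A,\ \text{position $i$ of $U$ is bad}\},\qquad 1\le i\le m.
\]
They are equally likely by symmetry, and at most $\Delta$ of them occur together. So $\Pr[M_m]\le\Delta/m\le2\Delta/n$. A mistake makes position $m$ bad, and $SU\in A$ almost surely. The probability of a mistake is therefore at most $\Pr[M_m]+\Pr[S\in D_dA]$.
\end{proof}

\subsection{Residues}

Fix $\calH$ and $\bd$. We say that a learner \textbf{succeeds} on $P$ if \eqref{eq:goal} holds for some $\ell$, $C$ and $c$. Success on $P$ is preserved if we change the learner on training sets whose total $P^n$-probability is exponentially small in $n$.

\begin{definition}[Residue]
A sample class $A$ is a \textbf{residue} if some learner succeeds on every realizable distribution that $A$ does not carry. We call it a learner \emph{for} $A$.
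\end{definition}

\begin{lemma}\label{lem:closure}
The class $A_\calH$ is a residue. A countable intersection of residues is a residue. If $A$ is a residue, then so is $D_{d_\ell}A$ for every $\ell\ge1$.
\end{lemma}

\begin{proof}
The first claim holds because $A_\calH$ carries every realizable distribution. For the other two, we paste together countably many learners along universally measurable sets of training samples. The result is again a learner.

Let $A_1,A_2,\dots$ be residues. Run the learner for the first $A_j$ that does not contain the training set, and predict $0$ if there is no such $j$. Let $P$ be realizable and not carried by $\bigcap_jA_j$. Then there is a least $j$ such that $A_j$ does not carry $P$. The training set lies in each of $A_1,\dots,A_{j-1}$ almost surely. By Lemma~\ref{lem:refute}, it lies in $A_j$ with exponentially small probability. Outside these exceptional events we run the learner for $A_j$, which succeeds on $P$.

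Now let $A$ be a residue. If the training set is not in $A$, run the learner for $A$. Otherwise run the learner of Lemma~\ref{lem:base} with $d=d_\ell$. Let $P$ be realizable and not carried by $D_{d_\ell}A$. If $A$ does not carry $P$, then the first learner succeeds on $P$, and by Lemma~\ref{lem:refute} we run it with all but exponentially small probability. If $A$ carries $P$, then we run the second learner almost surely. It succeeds by Lemma~\ref{lem:base}, together with Lemma~\ref{lem:refute} applied to $D_{d_\ell}A$.
\end{proof}

\subsection{From Residues to Infinite Trees}\label{sec:tree}

The empty sample class carries no distribution, so a learner for it succeeds on every realizable $P$. Theorem~\ref{thm:upper} is therefore the contrapositive of the next lemma.

\begin{lemma}\label{lem:tree}
If every residue is nonempty, then $\calH$ has an infinite $\bd$-tree.
\end{lemma}

\begin{proof}
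For each integer $\ell\ge1$, the $\bd$-trees of depth $\ell$ form a Polish space, namely a finite product of spaces of cubes. The trees of $\calH$ form an analytic subset of it, being a finite intersection of continuous preimages of $A_\calH$. Write this subset as $\pi_\ell(W_\ell)$, where $W_\ell$ is a complete separable metric space and $\pi_\ell$ is continuous.

A \emph{chain} of length $\ell\ge0$ is a tuple $(w_1,\dots,w_\ell)\in W_1\times\dots\times W_\ell$ such that the tree $\pi_{i+1}(w_{i+1})$ extends $\pi_i(w_i)$ for $1\le i<\ell$. Chains of the same length are given the maximum metric. The \emph{tree of the chain} is $\pi_\ell(w_\ell)$, or the tree of depth $0$ if $\ell=0$. A chain \emph{fits} a sample class $A$ if all samples spelled by its tree belong to $A$. Call a set $E$ of chains of length $\ell$ \emph{large} if, for every residue $A$, some chain in $E$ fits $A$. Large sets are nonempty because $A_\calH$ is a residue. They have two further properties.

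\begin{enumerate}
\item[(a)] \emph{If a countable union $\bigcup_jE^j$ is large, then some $E^j$ is large.}

Otherwise, choose for each $j$ a residue $A_j$ that no chain in $E^j$ fits. Then no chain in the union fits $\bigcap_jA_j$, which is a residue by Lemma~\ref{lem:closure}.

\item[(b)] \emph{If $E$ is large, then so is the set $E^+$ of all chains obtained by appending one entry to a chain in $E$.}

Let $A$ be a residue. By Lemma~\ref{lem:closure}, $D_{d_{\ell+1}}(A\cap A_\calH)$ is a residue, so some $w\in E$ fits it. By the definition of the derivative, we can attach a $d_{\ell+1}$-cube at the end of each path of length $\ell$ in the tree of $w$, so that the extended tree spells only samples in $A\cap A_\calH$. The extended tree is a tree of $\calH$, so it equals $\pi_{\ell+1}(w_{\ell+1})$ for some $w_{\ell+1}$. Then $(w,w_{\ell+1})\in E^+$ fits $A$.
\end{enumerate}

Let $E_0$ consist of the empty chain. It is large, since every residue is nonempty and hence contains the empty sample. Given a large set $E_{\ell-1}$, use separability to split $E_{\ell-1}^+$ into countably many pieces of diameter at most $1/\ell$. By (b) and (a), one of the pieces is large. Call it $E_\ell$.

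Pick $w^\ell\in E_\ell$ for every $\ell$. If $i\le\ell\le\ell'$, then the first $\ell$ entries of $w^{\ell'}$ form a chain in $E_\ell$, so $w_i^\ell$ and $w_i^{\ell'}$ are at distance at most $1/\ell$. By completeness, $w_i^\ell$ converges to some $w_i\in W_i$ as $\ell\to\infty$. The maps $\pi_i$ are continuous, and so is deleting the last level of a tree. Hence $\pi_{i+1}(w_{i+1})$ extends $\pi_i(w_i)$ for every $i$. Each $\pi_i(w_i)$ is a tree of $\calH$, so their union is an infinite $\bd$-tree of $\calH$.
\end{proof}

\subsection{Infinite Trees and Lower Bounds}\label{sec:lower}

The first lower bound needs no tree. Its standard proof is in Appendix~\ref{app:exp}.

\begin{proposition}\label{prop:exp}
If $|\calH|>k+1$, then $\calH$ is not learnable faster than $e^{-n}$.
\end{proposition}

For the other two, we put mass $p_j$ on level $\ell_j$ of a random branch. The condition below ensures that $n_j$ examples often reveal nothing about the label of a test point at that level.

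\begin{proposition}\label{prop:lower}
Suppose that $\calH$ has an infinite $\bd$-tree. Let $p_0,p_1,\dots$ be positive numbers with sum $1$, and let $\ell_0<\ell_1<\cdots$ and $n_1<n_2<\cdots$ be positive integers such that
\begin{equation}\label{eq:cond}
n_j\Big(\frac{p_j}{d_{\ell_j}}+\sum_{i>j}p_i\Big)\le\frac12\qquad\text{for all }j\ge1.
\end{equation}
Then every learner has a realizable $P$ with $\E[\er(\wh h_{n_j})]\ge p_j/5$ for infinitely many $j$.
\end{proposition}

\begin{proof}
Let $\mu$ give mass $p_j/d_{\ell_j}$ to each \emph{position} $(j,i)$ with $j\ge0$ and $1\le i\le d_{\ell_j}$. For a branch $b\in\prod_{\ell\ge1}\{0,1\}^{d_\ell}$, let $z_b(j,i)$ be the $i$-th example of the corner $q_{b_{<\ell_j}}[b_{\ell_j}]$. Let $P_b$ be the image of $\mu$ under $z_b$. A concept consistent with the first $\ell_j$ levels of the branch has error at most $\sum_{i>j}p_i$, so every $P_b$ is realizable.

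Draw the bits of $b$ independently and uniformly. Independently of $b$, draw a test position $(J,I)$ and training positions $(J_1,I_1),(J_2,I_2),\dots$ i.i.d.\ from $\mu$. Applying $z_b$ turns them into i.i.d.\ examples from $P_b$. For $j\ge1$ let
\[
G_j=\{J=j,\text{ and for all }t\le n_j:\ J_t\le j\text{ and }(J_t,I_t)\ne(J,I)\}.
\]
By \eqref{eq:cond} and a union bound, $\Pr[G_j]\ge p_j/2$.

Fix positions for which $G_j$ holds. Flipping the $I$-th bit of $b_{\ell_j}$ changes the test label, but it changes neither the test point nor the first $n_j$ training examples. So the function
\[
f_j(b)=\Pr[\,\wh h_{n_j}\text{ errs on the test example}\mid G_j,\,b\,]\in[0,1],
\]
which depends on finitely many bits of $b$, has mean at least $1/2$. The reverse Fatou lemma gives $\E[\limsup_jf_j]\ge1/2$. Hence some branch $b$ has $f_j(b)\ge2/5$ for infinitely many $j$. For $P=P_b$ and these $j$, we get $\E[\er(\wh h_{n_j})]\ge\Pr[G_j]\,f_j(b)\ge p_j/5$.
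\end{proof}

\subsection{The Three Rates}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exponential rates.} Theorem~\ref{thm:upper} with $d_\ell=1$ gives the upper bound, and Proposition~\ref{prop:exp} gives the lower bound.

\emph{Linear rates.} Theorem~\ref{thm:upper} with $d_\ell=\ell$ gives the upper bound, since $e^{-cn}\le1/(cn)$. For the lower bound, apply Proposition~\ref{prop:lower} to the infinite Littlestone tree with $\ell_j=j+1$, $p_j=2^{-j-1}$ and $n_j=2^{j-1}$. Then \eqref{eq:cond} holds with equality, and $\E[\er(\wh h_{n_j})]\ge1/(20n_j)$ for infinitely many $j$.

\emph{Arbitrarily slow rates.} Let $R(n)\to0$ and put $n_0=1$. For $j=1,2,\dots$, set $p_j=2^{-j-1}/n_{j-1}$ and then choose $n_j>n_{j-1}$ with $R(n_j)\le p_j$. Let $p_0\ge1/2$ be the remaining mass, and let $\ell_j=n_j$. An NL tree has $d_{\ell_j}=n_j$, so the left side of \eqref{eq:cond} is at most $p_j+\sum_{i>j}2^{-i-1}\le2^{-j}\le1/2$. By Proposition~\ref{prop:lower}, every learner has a realizable $P$ with $\E[\er(\wh h_{n_j})]\ge R(n_j)/5$ for infinitely many $j$.
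\end{proof}

\appendix

\section{Deferred Proofs}\label{app}

\subsection{The Proof of Lemma~\ref{lem:degree}}\label{app:degree}

\begin{proof}
Let $e(V)$ be the number of unordered pairs of neighbors in $V$. We first show, as in \cite{HLW94}, that $e(V)\le r|V|$ when $V\subseteq\{0,1\}^m$. We use induction on $m$, the case $m=0$ being trivial. Let $V_a=\{v\in\{0,1\}^{m-1}:(v,a)\in V\}$. Then $V_0\cup V_1$ has dimension at most $r$, and $V_0\cap V_1$ is empty or has dimension at most $r-1$. Therefore
\begin{align*}
e(V)&=e(V_0)+e(V_1)+|V_0\cap V_1|\\
&\le e(V_0\cup V_1)+e(V_0\cap V_1)+|V_0\cap V_1|
\le r|V_0\cup V_1|+r|V_0\cap V_1|=r|V|.
\end{align*}

Now let $V\subseteq[k]^m$ and fix two labels $a<a'$. Group together the words of $V$ that become equal when every $a'$ is replaced by $a$. Each group is a copy of a set of binary words of dimension at most $r$. Two neighbors whose differing labels are $a$ and $a'$ lie in the same group, so there are at most $r|V|$ such pairs. Summing over $a<a'$ gives $e(V)\le\binom{k+1}{2}r|V|$. The average number of neighbors is thus at most $k(k+1)r$.
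\end{proof}

\subsection{The Proof of Proposition~\ref{prop:exp}}\label{app:exp}

\begin{proof}
Fix $x\in\calX$. By the pigeonhole principle, two distinct concepts $h_0,h_1\in\calH$ give $x$ the same label $y$. Choose $x'$ with $h_0(x')\ne h_1(x')$, and let $P_i$ be uniform on $\{(x,y),(x',h_i(x'))\}$ for $i=0,1$. Both distributions are realizable. Under either one, the training set consists of $n$ copies of $(x,y)$ with probability $2^{-n}$. On this training set, the prediction at $x'$ is wrong for at least one $i$. For that $P_i$ we get $\E[\er(\wh h_n)]\ge2^{-n-1}\ge e^{-n}/2$. One of the two values of $i$ works for infinitely many $n$.
\end{proof}

\end{document}
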